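\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ci}{C_{\mathrm{iso}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\title{Two-Loop Stochastic-Gradient Sampling in Mirror Geometry\\ at the Optimal Dual Wasserstein Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\pi\propto e^{-f}$ be supported on a convex set, and suppose that only unbiased estimates of $\nabla f$ are available. Tong, Chakraborty and Pasupathy showed that a two-loop stochastic Mirror Langevin algorithm has dual $W_2$ error $O(T^{-1/2})$ after $T$ oracle calls. Under the same hypotheses we attain $O(T^{-1})$, and we prove that this rate is minimax optimal near every admissible target. Our scheme keeps the warm-started outer loop. Its inner step is a Dikin proposal, which a Poisson number of stochastic gradients may veto. The result also holds under weaker hypotheses: self-concordance of the mirror map with parameter $\alpha$, relative $m$-strong convexity and relative smoothness of $f$, and a noise moment of any order $q>1$. The optimal rate is then $T^{-(q-1)}$ in every dual distance $W_s$ with $1\le s<1+m/\alpha$. This range of $s$ is sharp. At $s=2$ it is exactly the gap condition $m>\alpha$ of Mirror Langevin theory.
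\end{abstract}

\section{Introduction}

Our goal is to draw a sample from
\[
\pi(x)\propto e^{-f(x)}\mathbf 1_{\X}(x),\qquad \X\subseteq\R^d\text{ convex},
\]
when the only access to $f$ is an oracle that returns a random vector $G(x,\zeta)$ with mean $\nabla f(x)$. Minibatch posteriors and models with intractable normalizing constants have this form. We ask how small the error can be made with $T$ oracle calls.

The Mirror Langevin Algorithm (MLA) handles the constraint through a mirror map $\varphi$, and its error is usually measured in Wasserstein distance in the dual variable $y=\nabla\varphi(x)$. Zhang et al.\ \cite{zhang} introduced it, and Li et al.\ \cite{li} proved a bias of $O(\sqrt\eta)$ at step size $\eta$. When $f$ can be evaluated, a Metropolis--Hastings filter removes the bias \cite{sww}.

More is known about noisy gradients for smooth, strongly log-concave targets on $\R^d$. Chen et al.\ \cite{ccdr} showed that, under bounded variance, total variation error $\delta$ costs $1/\delta$ queries up to logarithms. They also proved a lower bound of order $\delta^{-1/(q-1)}$ under a $q$-th moment. Ou and Wang \cite{ouwang} removed the logarithms for bounded variance in fixed dimension. These upper bounds do not apply to barrier-type potentials, whose gradients blow up at the boundary. Nor does total variation control the dual Wasserstein distance, for which the target may have only polynomial tails.

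The closest work is that of Tong, Chakraborty and Pasupathy \cite{tcp}. Building on the double-loop method of \cite{rolland}, they run stochastic first-order MLA (sFO-MLA) in warm-started epochs with geometrically decreasing step sizes. Their main result, Theorem~4.1, gives dual $W_2$ error $O(T^{-1/2})$ under bounded variance and global Euclidean conditions on the dual coefficients. They leave open an analysis under conditions intrinsic to the mirror geometry, and they observe that the usual Metropolis--Hastings ratio cannot be computed from their oracle. The $\sqrt\eta$ error floor behind their rate is real. Even for a Gaussian target and a quadratic mirror map, it is the worst-case stationary bias over noise laws of a given variance \cite[Lemma~1]{pw}.

We therefore keep the two loops and change the inner step. Its ingredients are known. The proposal is that of the Dikin walk \cite{kn}, which \cite{kv} analyzes for relatively convex potentials with exact function values. Rejecting according to the positive part of a directional derivative goes back to event-driven and piecewise deterministic samplers \cite{pdw,bfr}. Poisson thinning of an acceptance step is used in \cite{cornish}, and, with clipped stochastic gradients, in \cite{ccdr,ouwang}. What is new is the analysis that carries these devices to the dual Wasserstein distance for barrier-type targets, with no loss in rate and no added hypothesis on the mirror map or the target.

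\subsection{Summary of insight and contribution}

\begin{enumerate}
\item (The optimal two-loop rate.) Under the hypotheses of \cite{tcp}, our scheme makes at most $T$ oracle calls on every run and has dual $W_2$ error $O(T^{-1})$. With $q>1$ noise moments the error is $O(T^{-(q-1)})$ (Theorem~\ref{thm:main}). A matching lower bound holds near every admissible target (Theorem~\ref{thm:lower}).

\item (Intrinsic hypotheses.) We need only self-concordance and relative convexity and smoothness, which are affine invariant. The conditions of \cite{li,tcp} imply them with the same constants in every dimension (Lemma~\ref{lem:compare}). The mirror map need not be strongly convex.

\item (The role of the gap condition.) A transport inequality bounds the dual $W_s$ distance linearly by an $L^p$ density error whenever $s<1+m/\alpha$, and this range is sharp (Lemma~\ref{lem:transport}). The condition $m>\alpha$ is thus not needed for convergence. It only serves to make $s=2$ admissible.
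\end{enumerate}

The improvement is in the dependence on $T$. Our constants depend on $d$ less favorably than those of \cite{tcp}, so we claim no advantage at low accuracy.

\section{Preliminaries}\label{sec:prelim}

We take $\X$ open and $f\in C^1(\X)$. The mirror map $\varphi\in C^2(\X)$ is of Legendre type, has positive definite Hessian, and satisfies $\nabla\varphi(\X)=\R^d$. Each oracle call uses an independent copy of $\zeta$, and $\xi(x)=G(x,\zeta)-\nabla f(x)$ is its error.

Euclidean and operator norms are written $\|\cdot\|$. The local norm is $\|u\|_x=\ip{u}{\nabla^2\varphi(x)u}^{1/2}$, with dual norm $\|\cdot\|_{*,x}$. The Bregman divergence is $D_\varphi(z,x)=\varphi(z)-\varphi(x)-\ip{\nabla\varphi(x)}{z-x}$. A law $\mu$ on $\X$ has dual law $\mu^*=(\nabla\varphi)_\#\mu$. Norms $\|\cdot\|_{L^p}$ are taken under $\pi$, and $p'$ is the exponent conjugate to $p$. The constant $C_q$ depends only on $q$ and may change from line to line.

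Put $g=\nabla f\circ(\nabla\varphi)^{-1}$ and $A_\varphi=(\nabla^2\varphi)^{1/2}\circ(\nabla\varphi)^{-1}$. The hypotheses of \cite{tcp} are that, for all $y,y'\in\R^d$ and $x\in\X$,
\begin{gather}
\begin{gathered}
\ip{g(y)-g(y')}{y-y'}\ge m\|y-y'\|^2,\qquad \|g(y)-g(y')\|\le M\|y-y'\|,\\
\|A_\varphi(y)-A_\varphi(y')\|_{\mathrm F}^2\le\alpha\|y-y'\|^2,
\end{gathered}\label{eq:old1}\\
m>\alpha,\qquad \E\|\xi(x)\|^2\le\sigma^2d.\label{eq:old2}
\end{gather}

We now define the inner step, which we call the \emph{stochastic first-order Dikin walk} (sFO-DW). It uses ellipsoids $E(x)=\{z:\|z-x\|_x\le r\}$ of volume $|E(x)|$, a batch size $b=b(x,z)=b(z,x)$, and a Poisson mean $n=n(x,z)$. These are specified in Section~\ref{sec:fixed}. From the state $x$:
\begin{enumerate}
\item[(a)] With probability $1/2$, stay. Otherwise draw $z$ uniformly from $E(x)$. Go on to (b) with probability $\mathbf 1\{x\in E(z)\}\min\{1,|E(x)|/|E(z)|\}$, and otherwise stay.
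\item[(b)] Put $u=z-x$ and draw $J\sim\mathrm{Poisson}(n)$. For each $j\le J$, draw $U_j,U_j'$ uniformly on $[0,1]$, and let $Z_j$ be the average of $\ip{G(x+U_ju,\zeta)}{u}$ over $b$ oracle calls.
\item[(c)] Move to $z$ if $Z_j\le nU_j'$ for all $j\le J$. Otherwise stay.
\end{enumerate}
All draws are independent. Proposals that survive (a) have the symmetric sub-density
\[
\mathsf k(x,z)=\frac{\mathbf 1\{z\in E(x),\ x\in E(z)\}}{2\max\{|E(x)|,|E(z)|\}}.
\]
Let $Z$ have the law of $Z_1$ given $(x,z)$. The number of vetoes in (c) is Poisson with mean $\E\min\{Z^+,n\}$. Moves from $x$ to $z$ therefore have density $\mathsf p(x,z)e^{\epsilon(x,z)}$, where
\begin{equation}\label{eq:kernel}
\mathsf p(x,z)=\mathsf k(x,z)e^{-\E Z^+},\qquad \epsilon(x,z)=\E(Z-n)^+.
\end{equation}

\begin{remark}[Reversibility without function values]\label{rem:rev}
Exchanging $x$ and $z$ turns $Z$ into $-Z$ in law, and $\E Z^+-\E Z^-=f(z)-f(x)$. Hence $\pi(x)\mathsf p(x,z)$ is symmetric. The kernel $P$ that moves with density $\mathsf p$, and otherwise stays, is thus reversible for $\pi$ whatever the noise law. The only source of bias is the overshoot $\epsilon$.
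\end{remark}

\section{Fixed-intensity sFO-DW: Finite Time Guarantees}\label{sec:fixed}

We work under the following conditions.

\begin{assumption}[Self-concordance]\label{ass:1}
There is $\alpha\ge0$ such that, whenever $x\in\X$ and $\vartheta:=\sqrt\alpha\|z-x\|_x<1$, we have $z\in\X$ and $(1-\vartheta)\|u\|_x\le\|u\|_z\le(1-\vartheta)^{-1}\|u\|_x$ for all $u$.
\end{assumption}

\begin{assumption}[Relative convexity and smoothness]\label{ass:2}
For some $0<m\le M$, both $f-m\varphi$ and $M\varphi-f$ are convex.
\end{assumption}

\begin{assumption}[Oracle moments]\label{ass:3}
There are $q>1$ and $\varsigma>0$ such that $\E\xi(x)=0$ and $(\E|\ip{\xi(x)}{u}|^q)^{1/q}\le\varsigma(\|u\|+\|u\|_x)$ for all $x\in\X$ and $u\in\R^d$.
\end{assumption}

Assumption~\ref{ass:1} is the integrated form of ordinary self-concordance \cite{nn}. The logarithmic barrier of any polytope satisfies it with $\alpha=1$, whereas the constant $\alpha$ in \eqref{eq:old1} is not affine invariant and can be arbitrarily large \cite[Appendix~D]{li}. Assumption~\ref{ass:3} allows the noise to be measured in either the Euclidean or the local norm. It follows from \eqref{eq:old2} with $q=2$ and $\varsigma=\sigma\sqrt d$.

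\begin{lemma}[Comparison of hypotheses]\label{lem:compare}
Condition \eqref{eq:old1} implies Assumptions~\ref{ass:1} and~\ref{ass:2} with the same $\alpha$, $m$ and $M$.
\end{lemma}

The implication for Assumption~\ref{ass:2}, and the case $d=1$ of that for Assumption~\ref{ass:1}, are noted in \cite{zhang,li}. The next lemma lets us work with densities. Write $w(x)=\|\nabla^2\varphi(x)\|^{1/2}$ and $\Ci=5\sqrt{m+\alpha}/m$, and let $x_*$ be the minimizer of $f$.

\begin{lemma}[Dual transport inequality]\label{lem:transport}
Suppose Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Let $1\le s<\bar s<1+m/\alpha$, and let $p\in[2,\infty)$ satisfy $1/p\le1/s-1/\bar s$. Then every law $\mu=\rho\pi$ satisfies
\begin{equation}\label{eq:transport}
W_s(\mu^*,\pi^*)\le2s\,\Ci\,\|w\|_{L^{\bar s}}\,\|\rho-1\|_{L^p},
\end{equation}
and
\begin{equation}\label{eq:moment}
\|w\|_{L^{\bar s}}\le18\,w(x_*)\Big(1+\frac{\alpha(d+3\bar s)}{m-\alpha(\bar s-1)}\Big).
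\end{equation}
\end{lemma}

The range of $s$ cannot be enlarged. Take $\varphi(x)=(x^2/2-\log x)/\alpha$ on $(0,\infty)$ and $f=m\varphi$. Then $\pi^*$ has a finite $s$-th moment only for $s<1+m/\alpha$. For all other $s$, it is at infinite $W_s$ distance from every law with a finite $s$-th moment. In particular, $\pi^*$ need not satisfy a Euclidean Poincar\'e inequality, the usual tool for passing from $\chi^2$ to $W_2$ \cite{chewi}.

Fix any $x_0\in\X$, and put $V(x)=1+D_\varphi(x,x_0)$ and $\bar q=\max\{2,q/(q-1)\}$. We run sFO-DW at \emph{intensity} $R\ge1$ by choosing
\begin{equation}\label{eq:params}
r=(M+16\alpha d^2)^{-1/2},\qquad b=\big\lceil\varsigma^{\bar q}(\|z-x\|+2r)^{\bar q}\big\rceil,\qquad n=\frac Rb+\sqrt R\,V(x).
\end{equation}
Let $\bar b(x)$ be the largest value of $b$ over $z\in E(x)$. A step from $x$ makes at most $R+\sqrt R\,\bar b(x)V(x)$ oracle calls on average. Lemma~\ref{lem:growth} shows that $\bar b$ and $V$ have all moments under $\pi$, and that $L:=\sup_\X(f-f(x_*)+3)/V$ is finite. The algorithm does not need to know $L$. Finally, set
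\[
\lambda=\frac{c_0\,m^2r^2}{d(m+\alpha)},
\]
where $c_0\in(0,1/2]$ is the universal constant of Lemma~\ref{lem:gap}.

\begin{theorem}[Fixed-Intensity sFO-DW]\label{thm:fixed}
Suppose Assumptions~\ref{ass:1}--\ref{ass:3} hold. Let $p\in[2,\infty)$ and $R\ge R_{\min}:=\max\{4L^2,(C_qp/\lambda)^{2/(q-1)}\}$. If $\rho_t\pi$ is the law after $t$ steps, then
\begin{equation}\label{eq:fixed}
\|\rho_t-1\|_{L^p}\le2e^{-\lambda t/p}\|\rho_0-1\|_{L^p}+B_pR^{-(q-1)},\qquad B_p:=\frac{C_qp}{\lambda}\|\bar b^{\,q-1}\|_{L^p}.
\end{equation}
If moreover $\|\xi(x)\|_{*,x}\le\varsigma$ almost surely for every $x$, then for $R\ge\max\{4L^2,16\varsigma^2r^2\}$ the walk is reversible for $\pi$, and \eqref{eq:fixed} holds with $B_p=0$.
\end{theorem}

The contraction rate in \eqref{eq:fixed} does not depend on $R$. Halving the transient term therefore costs $O(R)$ calls, and for $q=2$ the error floor is $O(1/R)$. In sFO-MLA the same cost corresponds to $\eta\asymp1/R$, where the floor is $R^{-1/2}$.

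\section{Two-loop sFO-DW}\label{sec:twoloop}

Reaching the floor in \eqref{eq:fixed} from a cold start costs an extra factor $\log R$. As in \cite{tcp}, warm starts remove it. Here the outer loop doubles the intensity and keeps the epoch length fixed.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: Two-Loop sFO-DW}\\
\textbf{Input:} point $x_0$; epoch length $\ell$; budget $T\ge3\ell$.
\begin{enumerate}
\item Draw $X_0$ uniformly from $E(x_0)$. Set $K=\lfloor\log_2(T/(3\ell))\rfloor$.
\item For $k=0,\dots,K-1$, run $\ell$ steps of sFO-DW at intensity $R_k=2^k$ from $X_k$, and call the final state $X_{k+1}$.
\item Output $X_K$. If at any point more than $T$ calls in total would be needed, stop and output $X_0$ instead.
\end{enumerate}
\end{minipage}}
\end{center}
Let $\widehat\mu_T=\widehat\rho_T\pi$ be the law of the output.

\begin{theorem}[Two-Loop sFO-DW Bounds]\label{thm:main}
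Suppose Assumptions~\ref{ass:1}--\ref{ass:3} hold. Fix $p\in[2,\infty)$ and an integer $\ell\ge pq/\lambda$. Then
\begin{equation}\label{eq:main}
\limsup_{T\to\infty}T^{q-1}\|\widehat\rho_T-1\|_{L^p}\le C_q\,\ell^{\,q-1}B_p,
\end{equation}
and, for every $s\ge1$ with $1/s>1/p+\alpha/(m+\alpha)$,
\[
W_s(\widehat\mu_T^*,\pi^*)=O\big(T^{-(q-1)}\big).
\]
The implied constant is uniform over oracles satisfying Assumption~\ref{ass:3} and over sufficiently small linear perturbations of $f$.

In particular, under the hypotheses \eqref{eq:old1}--\eqref{eq:old2} of \cite{tcp}, the choices $q=2$, $\varsigma=\sigma\sqrt d$ and $p=4m/(m-\alpha)$ give
\[
W_2(\widehat\mu_T^*,\pi^*)=O(T^{-1}).
\]
\end{theorem}

Three comments are in order. First, every $s\in[1,1+m/\alpha)$ is covered by taking $p$ large. So $W_1$, like \eqref{eq:main}, requires no gap between $m$ and $\alpha$. Second, the rate beats $T^{-1/2}$ as soon as $q>3/2$, which allows infinite variance. Third, the algorithm takes only $O(\ell\log T)$ steps. It therefore factorizes $O(\ell\log T)$ Hessians, and it never inverts the mirror map.

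For finite variance and $p=2$ the leading constant has a simple bound.

\begin{proposition}[Leading constant]\label{prop:constant}
In Theorem~\ref{thm:main}, let $p=q=2$, $m\ge\alpha$ and $\ell=\lceil4/\lambda\rceil$. Put $\mathsf v(x)=\E\|\xi(x)\|_{*,x}^2$. Then, for a universal constant $C$,
\[
\limsup_{T\to\infty}T\,\|\widehat\rho_T-1\|_{L^2}\le C\,\frac{\|\mathsf v\|_{L^2}}{m}\sqrt{\frac{d(M+\alpha d^2)}{m}}.
\]
\end{proposition}

For $\varphi=\|\cdot\|^2/2$ we have $\alpha=0$, and the last factor is $\sqrt{\kappa d}$ with $\kappa=M/m$. The corresponding factor in the total variation bound of \cite[Remark~5]{ccdr} is $\kappa\sqrt d$ times logarithms, although that bound is nonasymptotic. In \cite{ouwang} the factor is free of $\kappa$, but its dependence on $d$ is not claimed to be polynomial.

The exponent in Theorem~\ref{thm:main} cannot be improved, even by an algorithm that knows the potential up to one small parameter. Fix a unit vector $e$, and let $\pi_\theta$ be the target with potential $f_\theta=f+\theta\ip{e}{\cdot}$. This perturbation preserves \eqref{eq:old1} and Assumptions~\ref{ass:1}--\ref{ass:2}, with their constants.

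\begin{theorem}[Local Lower Bound]\label{thm:lower}
Suppose Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and fix $q>1$ and $\varsigma>0$. There are $c>0$ and $\theta_T\to0$ with the following property for all large $T$. For any randomized adaptive algorithm that makes at most $T$ calls on average, there are $\theta\in\{0,\theta_T\}$ and an unbiased oracle for $f_\theta$, with $\E\|\xi(x)\|^q\le\varsigma^q$ for all $x$, on which the output law $\mu$ satisfies
\[
W_1(\mu^*,\pi_\theta^*)\ge c\,T^{-(q-1)}.
\]
\end{theorem}

The proof adapts to this setting the rare-reply construction used for total variation in \cite{ccdr,ouwang}. Since $W_s\ge W_1$, the two theorems identify $T^{-(q-1)}$ as the local minimax rate for every $s\in[1,1+m/\alpha)$.

\section{Example: sampling over the simplex}

Consider the mixture-weight posterior of \cite[Section~5.1]{tcp}, with $N_0$ observations and a Dirichlet$(a_1,\dots,a_{d+1})$ prior, where $a_{\min}:=\min_ka_k>1$. On the simplex, parametrized by $d$ free coordinates, take
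\[
f(x)=-\sum_{i=1}^{N_0}\log\ip{h_i}{x}-\sum_k(a_k-1)\log x_k,\qquad\varphi(x)=-\sum_k\log x_k.
\]
Here $h_i$ is the positive vector of component densities at observation $i$. We have $|\ip{h_i}{u}|/\ip{h_i}{x}\le\max_k|u_k|/x_k\le\|u\|_x$. Hence Assumptions~\ref{ass:1}--\ref{ass:2} hold with $\alpha=1$, $m=a_{\min}-1$ and $M=N_0+\max_ka_k$, and the minibatch error satisfies $\|\xi(x)\|_{*,x}\le2N_0$.

By Theorem~\ref{thm:fixed} and Lemma~\ref{lem:transport}, sFO-DW at a large fixed intensity has no bias. Started from $X_0$, it converges geometrically in dual $W_s$ for every $1\le s<a_{\min}$. The prior $a_k=2$ used in \cite{tcp} gives $m=\alpha$ for this mirror map. The gap condition then fails, but every $s<2$ is covered.

\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\section*{SUPPLEMENTARY MATERIAL}
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:compare}}

Under \eqref{eq:old1}, both $\nabla^2\varphi=(A_\varphi\circ\nabla\varphi)^2$ and $\nabla f=g\circ\nabla\varphi$ are locally Lipschitz. For almost every $x$, the maps $A_\varphi$ and $g$ are differentiable at $\nabla\varphi(x)$. Fix such an $x$ and write $A=A_\varphi(\nabla\varphi(x))$. The third derivative $S=\nabla^3\varphi(x)$ exists, is symmetric, and satisfies
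\[
|S[u,u,h]|=2|\ip{Au}{DA_\varphi[A^2h]\,u}|\le2\sqrt\alpha\,\|Au\|\,\|u\|\,\|A^2h\|.
\]
Let $u$ maximize $S[u,u,u]$ subject to $\|Au\|=1$, with maximum $\Lambda$. The Lagrange condition is $S[u,u,h]=\Lambda\ip{A^2u}{h}$ for all $h$. Taking $h=A^{-2}u$ gives $\Lambda\|u\|^2\le2\sqrt\alpha\|u\|^2$. A symmetric trilinear form on a Euclidean space attains its norm on the diagonal \cite[Appendix~1]{nn}. So $|S[u,u,h]|\le2\sqrt\alpha\|u\|_x^2\|h\|_x$ for all $u,h$.

It follows that, along almost every segment $x_\tau=x+\tau(z-x)$ in $\X$, and by continuity along every one,
\[
\big|\log\|u\|_z-\log\|u\|_x\big|\le\sqrt\alpha\int_0^1\|z-x\|_{x_\tau}\,d\tau.
\]
Applied to subsegments with $u=z-x$, this shows that $\tau\mapsto1/\|z-x\|_{x_\tau}$ is $\sqrt\alpha$-Lipschitz. If $\vartheta=\sqrt\alpha\|z-x\|_x<1$, the right side is therefore at most $\int_0^1\vartheta(1-\tau\vartheta)^{-1}d\tau=-\log(1-\vartheta)$, as required. The same bound keeps $\nabla\varphi$ bounded along the segment up to any exit from $\X$. The gradient of a Legendre function blows up at the boundary, so there is no exit, and $z\in\X$.

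Finally, $\nabla^2f=Dg\,A^2$ almost everywhere. The symmetric matrix $A^{-1}\nabla^2fA^{-1}=A^{-1}Dg\,A$ is similar to $Dg$, whose real eigenvalues lie in $[m,M]$ by \eqref{eq:old1}. Thus $m\nabla^2\varphi\preceq\nabla^2f\preceq M\nabla^2\varphi$ almost everywhere, which gives Assumption~\ref{ass:2}. \qed

\subsection{Auxiliary lemmas}

From now on Assumptions~\ref{ass:1} and~\ref{ass:2} are in force. Let $x,z\in\X$ and $a=\|z-x\|_x$. Assumption~\ref{ass:1}, centered at $z$, gives $\|z-x\|_z\ge a/(1+\sqrt\alpha a)$. Integration along the segment yields the standard bounds
\begin{equation}\label{eq:sc}
\ip{\nabla\varphi(z)-\nabla\varphi(x)}{z-x}\ge\frac{a^2}{1+\sqrt\alpha a},\qquad
\frac{a^2/2}{1+\sqrt\alpha a}\le D_\varphi(z,x)\le\frac{a^2/2}{1-\sqrt\alpha a},
\end{equation}
the last one for $\sqrt\alpha a<1$.

If a segment $x_\tau$ reaches $\partial\X$ at $\tau=1$, Assumption~\ref{ass:1} forces $\frac{d^2}{d\tau^2}\varphi(x_\tau)\ge1/(\alpha(1-\tau)^2)$. Hence the convex functions $\varphi$ and $f$ tend to $+\infty$ at $\partial\X$, and $\pi$ is continuous on $\R^d$. We also record that $\vartheta_0:=\sqrt\alpha r\le1/(4d)$, so
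\begin{equation}\label{eq:theta}
(1-\vartheta_0)^{-1}\le4/3,\qquad(1-\vartheta_0)^{2d}\ge1/2,\qquad Mr^2\le1.
\end{equation}

\begin{lemma}[Growth]\label{lem:growth}
\begin{enumerate}
\item[(i)] There are $c_f,C_f>0$ with $c_fV-C_f\le f-f(x_0)\le C_fV$. Consequently $x_*$ exists, $L<\infty$, and $\E_\pi e^{c_fV/2}<\infty$.
\item[(ii)] For some $C<\infty$ we have $\|u\|\le CV(x)$ whenever $\|u\|_x\le r$. Consequently $\bar b\le C'V^{\bar q}$.
\item[(iii)] If $v\in E(x)$ and $\|u\|_x\le r$, then $\ip{\nabla f(v)}{u}\le\ip{\nabla f(x)}{u}+2\le LV(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:sc}, $\|x-x_0\|\le CV(x)$. So $V$ has compact sublevel sets in $\X$, and $\int e^{-cV}dx<\infty$ for every $c>0$. By Assumption~\ref{ass:2},
\[
m(V(x)-1)\le f(x)-f(x_0)-\ip{\nabla f(x_0)}{x-x_0}\le M(V(x)-1).
\]
The upper bound in (i) follows. So does the lower bound, because a convex $f$ with $e^{-f}$ integrable satisfies $f(x)-f(x_0)\ge c\|x-x_0\|-C$.

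(ii) By \eqref{eq:sc}, $D_\varphi(x\pm u,x)\le r^2$, so $V(x+u)+V(x-u)\le2V(x)+2r^2$. Now use
\[
2\|u\|\le\|x+u-x_0\|+\|x-u-x_0\|\le C\big(V(x+u)+V(x-u)\big).
\]

(iii) On $E(x)$ we have $\nabla^2\varphi\preceq2\nabla^2\varphi(x)$. So $f$ is convex and $2M$-smooth there for the norm $\|\cdot\|_x$, and $\ip{\nabla f(v)-\nabla f(x)}{u}\le2Mr^2\le2$. Also $f(x_*)\le f(x-u)\le f(x)-\ip{\nabla f(x)}{u}+1$, which gives the second inequality.
\end{proof}

Call $S_1,S_2\subset\X$ \emph{$\delta$-separated} if $\min\{\|x-x'\|_x,\|x-x'\|_{x'}\}>\delta$ for all $x\in S_1$ and $x'\in S_2$. Inequalities of the following type appear in \cite{gopi,kv}. We prove the version we need.

\begin{lemma}[Isoperimetry]\label{lem:iso}
If the measurable sets $S_1,S_2$ are $\delta$-separated and $S_3=(S_1\cup S_2)^c$, then $\min\{\pi(S_1),\pi(S_2)\}\le(\Ci/\delta)\,\pi(S_3)$.
\end{lemma}

\begin{proof}
Approximate $S_1,S_2$ from inside by compact sets and thicken these slightly. We may thus assume that $S_1,S_2$ are open, with compact and $\delta$-separated closures in $\X$.

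If the claim fails, the lower semicontinuous functions $\pi\cdot((\delta/\Ci)\mathbf 1_{S_i}-\mathbf 1_{S_3})$, $i=1,2$, have positive integrals. The localization lemma \cite[Lemma~2.5]{ls} states that two such functions also have positive integrals along some segment $x_\tau=x+\tau u$, $\tau\in[0,1]$, against a weight $\omega(\tau)^{d-1}$ with $\omega\ge0$ affine. For the log-concave density $\nu(\tau)=\omega(\tau)^{d-1}\pi(x_\tau)$ this means
\begin{equation}\label{eq:needle}
\nu(S_i)>(\Ci/\delta)\,\nu(S_3),\qquad i=1,2.
\end{equation}

Let $\tau_0$ maximize $\nu$ among points of $\bar S_1\cup\bar S_2$ on the segment, say with $x_{\tau_0}\in\bar S_2$. Suppose $S_1$ has positive $\nu$-mass to the right of $\tau_0$. Let $\tau_1>\tau_0$ be the first point of $\bar S_1$ on that side, and put $k=\|u\|_{x_{\tau_1}}$. By separation, the interval $(\tau_1-\delta/k,\tau_1)$ lies in $(\tau_0,\tau_1)$ and in $S_3$. Log-concavity gives $\nu\ge\nu(\tau_1)$ on it, so its mass is at least $\delta\nu(\tau_1)/k$.

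Since $\nu(\tau_0)\ge\nu(\tau_1)$, the function $-\log\nu$ has nonnegative slope at $\tau_1$. Moreover $-\log\nu(\tau)-m\varphi(x_\tau)$ is convex. Hence $\nu(\tau)\le\nu(\tau_1)e^{-mD_\varphi(x_\tau,x_{\tau_1})}$ for $\tau\ge\tau_1$. By \eqref{eq:sc},
\[
\int_{\tau_1}^1\nu\le\frac{\nu(\tau_1)}k\int_0^\infty e^{-ma^2/(2+2\sqrt\alpha a)}\,da
\le\frac{\nu(\tau_1)}k\Big(\frac2{\sqrt m}+\frac{4\sqrt\alpha}m\Big)\le\Ci\frac{\nu(\tau_1)}k.
\]
The same argument applies to the left of $\tau_0$. Adding the two bounds contradicts \eqref{eq:needle} for $i=1$.
\end{proof}

Now add Assumption~\ref{ass:3}. For a proposal $z=x+u$, write $Z=\ip{\nabla f(x+Uu)}{u}+\Xi$. Given $U$, the variable $\Xi$ averages $b$ independent centered terms. Each has $q$-norm at most $\varsigma(\|u\|+2r)\le b^{1/\bar q}$. For $q\le2$, the von Bahr--Esseen inequality gives $\E|\Xi|^q\le2$. For $q\ge2$ we have $\E\Xi^2\le1$, and the Marcinkiewicz--Zygmund inequality gives $\E|\Xi|^q\le C_q$. In both cases
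\begin{equation}\label{eq:noise}
\E|\Xi|\le2,\qquad\E(\Xi-a)^+\le C_q\,a^{1-q}\quad(a>0).
\end{equation}

\begin{lemma}[Spectral gap]\label{lem:gap}
There is a universal $c_0\in(0,1/2]$ such that, for $\E_\pi h=0$ and $p\in[2,\infty)$,
\[
\|P^th\|_{L^2}\le e^{-\lambda t}\|h\|_{L^2},\qquad\|P^th\|_{L^p}\le2e^{-2\lambda t/p}\|h\|_{L^p}.
\]
\end{lemma}

\begin{proof}
We use the conductance method of \cite{ls}. Let $\delta=r/(12\sqrt d)$ and $\|x'-x\|_x\le\delta$. Let $B$ and $B'$ be the $\|\cdot\|_x$-balls of radius $r'=(1-\vartheta_0)r$ about $x$ and $x'$, and put
\[
F=\{z\in B\cap B':\ \ip{\nabla f(x)}{z-x}\le0,\ \ip{\nabla f(x)}{z-x'}\le0\}.
\]
In coordinates where $\|\cdot\|_x$ is Euclidean, a central section of $B$ has area at most $\sqrt d\,|B|/r'$. So $B\setminus B'$, and the part of $B$ in any slab of width $\delta$, each have volume at most $\delta\sqrt d\,|B|/r'\le|B|/9$. Hence $|F|\ge(1/2-2/9)|B|\ge|B|/4$.

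Let $z\in F$ and $v\in\{x,x'\}$. By Assumption~\ref{ass:1}, $z\in E(v)$ and $v\in E(z)$, and both ellipsoids have volume at most $(1-\vartheta_0)^{-2d}|B|\le2|B|$. Thus $\mathsf k(v,z)\ge1/(4|B|)$. Lemma~\ref{lem:growth}(iii) and \eqref{eq:noise} give $\E Z^+\le4$ for the move from $v$ to $z$. Therefore
\begin{equation}\label{eq:overlap}
\int\min\{\mathsf p(x,z),\mathsf p(x',z)\}\,dz\ge c_1:=e^{-4}/16.
\end{equation}

Given $S$ with $\pi(S)\le1/2$, let $S_1=\{x\in S:P(x,S^c)<c_1/2\}$ and $S_2=\{x\notin S:P(x,S)<c_1/2\}$. These sets are $\delta$-separated by \eqref{eq:overlap}, and each has mass at least $\pi(S)-\pi(S_3)$. Since $\delta\le\Ci$, Lemma~\ref{lem:iso} gives $\pi(S)\le2(\Ci/\delta)\pi(S_3)$. By reversibility,
\[
\int_SP(x,S^c)\,d\pi\ge\frac{c_1}4\pi(S_3)\ge\frac{c_1\delta}{8\Ci}\pi(S).
\]
A reversible chain with conductance $\Phi$ has spectral gap at least $\Phi^2/8$ \cite{lawler}. The gap of $P$ is thus at least $\lambda$ for a suitable $c_0$. As $P$ is lazy, it is positive semidefinite, and the $L^2$ bound follows. The operator $P^t-\E_\pi$ has norm at most $2$ on $L^\infty$, so Riesz--Thorin interpolation gives the $L^p$ bound.
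\end{proof}

\subsection{Proof of Lemma~\ref{lem:transport}}

\emph{Step 1: a radial moment bound.} Put $N(x)=\ip{\nabla\varphi(x)-\nabla\varphi(x_*)}{x-x_*}$ and $a=\|x-x_*\|_x$. By \eqref{eq:sc}, $a^2\le N(1+\sqrt\alpha a)$, whence $a^2\le\alpha N^2+2N$. Along a ray from $x_*$ with radial coordinate $\varrho$,
\[
\varrho\,\partial_\varrho N=N+a^2\le\alpha N^2+3N,\qquad\varrho\,\partial_\varrho f\ge mN.
\]
Let $\beta=\bar s-1$ and $N_j=\min\{N,j\}$. The function $\varrho^dN_j^\beta e^{-f}$ vanishes at both ends of the part of the ray in $\X$. Its derivative is at most
\[
\varrho^{d-1}N_j^\beta e^{-f}\big[d+3\beta-(m-\alpha\beta)N\big].
\]
Integrating over all rays gives $(m-\alpha\beta)\E_\pi N_j^{\beta+1}\le(d+3\beta)\E_\pi N_j^\beta$. By H\"older's inequality and monotone convergence,
\[
\|N\|_{L^{\bar s}}\le\frac{d+3\beta}{m-\alpha\beta}.
\]

\emph{Step 2: $w\le18(1+\alpha N)w(x_*)$.} Together with Step 1, this proves \eqref{eq:moment}. If $\alpha=0$, then $w$ is constant. Otherwise, replacing $\varphi$ by $\alpha\varphi$, we may assume $\alpha=1$.

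Put $\psi=D_\varphi(\cdot,x_*)$, and let $\|u\|_{x_*}=1/2$, so that $\psi(x_*\pm u)\le1/4$. Since $a\le1+N$, the point $x'=x+(x-x_*)/(2+2N)$ satisfies $\|x'-x\|_x\le1/2$. By \eqref{eq:sc},
\[
\psi(x')=\psi(x)+\frac N{2+2N}+D_\varphi(x',x)\le\psi(x)+\frac34.
\]
With $\tau=1/(3+2N)$ we have $x\pm\tau u=(1-\tau)x'+\tau(x_*\pm u)$. Convexity gives $\psi(x\pm\tau u)\le\psi(x)+3/4$. Adding these two inequalities yields $D_\varphi(x+\tau u,x)+D_\varphi(x-\tau u,x)\le3/2$. By \eqref{eq:sc} this forces $\tau\|u\|_x\le3$, so $\|u\|_x\le18(1+N)\|u\|_{x_*}$.

\emph{Step 3: a Poincar\'e inequality.} Let $h$ be bounded and Lipschitz on $\R^d$. Put $H=h\circ\nabla\varphi$, and let $c$ be a median of $H$ under $\pi$. Define
\[
H^\delta(x)=\sup\{H(z):\min\{\|z-x\|_x,\|z-x\|_z\}\le\delta\}.
\]
For each level $a$, the sets $\{H>a\}$ and $\{H^\delta\le a\}$ are $\delta$-separated. Integrating Lemma~\ref{lem:iso} over $a$ gives
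\[
\int_\R\min\{\pi(H>a),\pi(H^\delta\le a)\}\,da\le\Ci\,\E_\pi\frac{H^\delta-H}\delta.
\]
As $\delta\to0$, the left side tends to $\E_\pi|H-c|$. The quotient on the right tends to $\|\nabla H\|_{*,x}$ almost everywhere, and is dominated by a multiple of $w\in L^1$. So $\E_\pi|H-c|\le\Ci\,\E_\pi\|\nabla H\|_{*,x}$.

Apply this with $h$ replaced by $\operatorname{sgn}(h-c)|h-c|^{p'}$, and use H\"older's inequality twice. Since $p'\le2$, $\|\nabla H\|_{*,x}\le w\,\|\nabla h\|\circ\nabla\varphi$ and $1/p'\ge1/\bar s+1/s'$, we obtain
\[
\|H-c\|_{L^{p'}}\le2\Ci\big\|\|\nabla H\|_{*,x}\big\|_{L^{p'}}\le2\Ci\|w\|_{L^{\bar s}}\|\nabla h\|_{L^{s'}(\pi^*)}.
\]
With $\Delta=2\Ci\|w\|_{L^{\bar s}}\|\rho-1\|_{L^p}$, it follows that
\begin{equation}\label{eq:dualnorm}
\int h\,d(\mu^*-\pi^*)=\E_\pi[(H-c)(\rho-1)]\le\Delta\,\|\nabla h\|_{L^{s'}(\pi^*)}.
\end{equation}

\emph{Step 4: duality.} The passage from \eqref{eq:dualnorm} to $W_s\le s\Delta$ is due to Peyre \cite{peyre} and Ledoux \cite{ledoux}, and we recall it. For $s=1$ it is Kantorovich--Rubinstein duality. For $s>1$, the Hopf--Lax function
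\[
Q_\tau h(y)=\inf_{y'}\Big\{h(y')+\frac{\|y-y'\|^s}{s\tau^{s-1}}\Big\}
\]
is bounded and Lipschitz, and solves $\partial_\tau Q_\tau h=-\|\nabla Q_\tau h\|^{s'}/s'$ almost everywhere. Let $\nu_\tau=(1-\tau)^s\pi^*+(1-(1-\tau)^s)\mu^*$ and $a_\tau=\|\nabla Q_\tau h\|_{L^{s'}(\pi^*)}$. By \eqref{eq:dualnorm} and Young's inequality,
\[
\frac d{d\tau}\int Q_\tau h\,d\nu_\tau\le s(1-\tau)^{s-1}\Delta a_\tau-\frac{(1-\tau)^sa_\tau^{s'}}{s'}\le\frac{(s\Delta)^s}s.
\]
Thus $\int Q_1h\,d\mu^*-\int h\,d\pi^*\le(s\Delta)^s/s$. By Kantorovich duality, the supremum of the left side over $h$ is $W_s^s(\mu^*,\pi^*)/s$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Since $\sqrt R\ge2L$ and $V\ge1$, Lemma~\ref{lem:growth}(iii) and \eqref{eq:noise} give
\begin{equation}\label{eq:eps}
\epsilon(x,z)\le\E\Big(\Xi-\frac Rb-\frac{\sqrt R}2\Big)^+\le\bar\epsilon(x):=C_q\Big(\frac R{\bar b(x)}+\frac{\sqrt R}2\Big)^{1-q}.
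\end{equation}
If $\|\xi(x)\|_{*,x}\le\varsigma$, then $|\Xi|\le2\varsigma r$, so $\epsilon=0$ for $R\ge16\varsigma^2r^2$. The walk is then $P$ itself, and Lemma~\ref{lem:gap} proves the last assertion.

In general, choose the constant in $R_{\min}$ so that $\bar\epsilon\le\lambda/(8p)$. In particular $e^\epsilon-1\le2\epsilon$. By \eqref{eq:kernel} and Remark~\ref{rem:rev}, $\rho_{t+1}=P\rho_t+\mathcal E\rho_t$, where $\mathcal E\rho$ is the mean-zero function defined by
\begin{equation}\label{eq:E}
\E_\pi[h\,\mathcal E\rho]=\iint(h(z)-h(x))\,\rho(x)\,(e^{\epsilon(x,z)}-1)\,\pi(x)\mathsf p(x,z)\,dx\,dz.
\end{equation}
Both marginals of $\pi(x)\mathsf p(x,z)$ are at most $\pi/2$. H\"older's inequality therefore gives
\begin{equation}\label{eq:Enorm}
\|\mathcal E\rho\|_{L^p}\le2\|\bar\epsilon\rho\|_{L^p},\qquad\|\mathcal E\rho\|_{L^\infty}\le2\|\bar\epsilon\rho\|_{L^\infty}.
\end{equation}

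Put $e_t=\|\rho_t-1\|_{L^p}$ and $a=e^{-2\lambda/p}$. Since $2\lambda/p\le1/2$, we have $a\le1-3\lambda/(2p)$. Apply Lemma~\ref{lem:gap} to the identity
\begin{equation}\label{eq:duhamel}
\rho_t-1=P^t(\rho_0-1)+\sum_{j<t}P^{t-1-j}\mathcal E\rho_j.
\end{equation}
This gives
\[
e_t\le u_t:=2a^te_0+\sum_{j<t}a^{t-1-j}\Big(4\|\bar\epsilon\|_{L^p}+\frac\lambda{2p}e_j\Big).
\]
Hence $u_{t+1}\le(1-\lambda/p)u_t+4\|\bar\epsilon\|_{L^p}$, and so $e_t\le2e^{-\lambda t/p}e_0+(4p/\lambda)\|\bar\epsilon\|_{L^p}$. It remains to note that $\bar\epsilon\le C_q\bar b^{\,q-1}R^{1-q}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first ignore the budget and let the epochs run forever. Fix $k_0$ with $2^{k_0}\ge R_{\min}$.

\emph{Bounded densities.} The initial law has a bounded Lebesgue density with compact support in $\X$. A step preserves compact support in $\X$. It multiplies the supremum of the density by at most $3/2$, because $\int\mathsf k(x,z)\,dx\le1/2$. So the density relative to $\pi$ is bounded through the first $k_0$ epochs.

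In epoch $k\ge k_0$, by \eqref{eq:eps} and \eqref{eq:Enorm}, a step multiplies $\|\rho\|_{L^\infty}$ by at most $1+C_q2^{-k(q-1)/2}$. The product of these factors converges. Hence the law at every step is at most $\Gamma\pi$, for one constant $\Gamma<\infty$.

\emph{The recursion.} Let $D_k$ be the $L^p$ distance from $1$ of the $\pi$-density of $X_k$. For $k\ge k_0$, Theorem~\ref{thm:fixed} and $\ell\ge pq/\lambda$ give $D_{k+1}\le2e^{-q}D_k+B_pR_k^{1-q}$. Equivalently,
\[
R_{k+1}^{q-1}D_{k+1}\le(2/e)^q\,R_k^{q-1}D_k+2^{q-1}B_p.
\]
So $R_k^{q-1}D_k$ is bounded, with limit superior at most $2^{q+1}B_p$. Since $T<6\ell R_K$, this proves \eqref{eq:main} for the law of $X_K$.

\emph{The budget.} Call a step from $x$ \emph{good} if $\bar b(x)V(x)\le R_K^{1/4}$ and $J\le2n+\sqrt{R_K}$. A good step in epoch $k<K$ makes $bJ\le2R_k+3R_K^{3/4}$ calls. If all $\ell K$ steps are good and $K$ is large, the total is at most
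\[
2\ell R_K+3\ell KR_K^{3/4}\le3\ell R_K\le T.
\]
Since $\E e^J\le e^{2n}$, the probability $\beta_T$ of exceeding the budget satisfies
\[
\beta_T\le\ell K\Big(\Gamma\,\pi\big(\bar bV>R_K^{1/4}\big)+e^{-\sqrt{R_K}}\Big).
\]
By Lemma~\ref{lem:growth}(i)--(ii), $\beta_T$ decays faster than any power of $T$.

Replacing $X_K$ by $X_0$ on this event changes the $\pi$-density by at most $2\beta_T$ in $L^1$ and by at most $\Gamma$ in $L^\infty$. The change in $L^p$ is thus at most $\Gamma^{1-1/p}(2\beta_T)^{1/p}=o(T^{1-q})$. This proves \eqref{eq:main}.

\emph{Conclusion.} The $W_s$ bound follows from Lemma~\ref{lem:transport} with $1/\bar s=1/s-1/p$. Under \eqref{eq:old1}--\eqref{eq:old2}, Lemma~\ref{lem:compare} supplies the assumptions, and $s=2$ is allowed because
\[
\frac12-\frac\alpha{m+\alpha}=\frac{m-\alpha}{2(m+\alpha)}>\frac{m-\alpha}{4m}.
\]
The oracle enters all these estimates only through $q$ and $\varsigma$. The potential enters only through $m$, $M$ and the constants $c_f,C_f$ of Lemma~\ref{lem:growth}. Indeed, these control $L$, $\Gamma$, the tails of $V$ and the location of $x_*$. Since $\|x-x_0\|\le CV(x)$, one pair $c_f,C_f$ serves for all small linear perturbations of $f$. This gives the stated uniformity. \qed

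\subsection{Proof of Proposition~\ref{prop:constant}}

Let $\Sigma(v)$ be the covariance matrix of $\xi(v)$, let $u=z-x$, and let $R\ge R_{\min}$. The first inequality in \eqref{eq:eps}, with $(\Xi-a)^+\le\Xi^2/(4a)$ at $a=R/b$, gives
\[
\epsilon(x,z)\le\frac1{4R}\int_0^1\ip{u}{\Sigma(x+\tau u)u}\,d\tau.
\]
Fix $\tau$ and put $v=x+\tau u$. The change of variables $(x,z)\mapsto(v,u)$ has unit Jacobian. By Jensen's inequality $\E Z^+\ge f(v)-f(x)$, so $\pi(x)e^{-\E Z^+}\le\pi(v)$. By \eqref{eq:theta}, $\mathsf k(x,z)$ is at most the uniform density at $u$ of the ball $\{\|u\|_v\le r/(1-\vartheta_0)\}$. For $u$ uniform on that ball, the fourth-moment formula gives $\E\ip{u}{\Sigma(v)u}^2\le3(2r^2\mathsf v(v)/d)^2$. Therefore
\[
\iint\epsilon(x,z)^2\,\pi(x)\mathsf p(x,z)\,dx\,dz\le(A/R)^2,\qquad A:=r^2\|\mathsf v\|_{L^2}/d.
\]

Let $h=(I-P)^{-1}\mathcal E1$, taken with mean zero, and put $Q=\E_\pi[h(I-P)h]\ge\lambda\|h\|_{L^2}^2$. The Cauchy--Schwarz inequality in \eqref{eq:E} gives $Q\le(2A/R)\sqrt{2Q}$. Hence $\|h\|_{L^2}\le3A/(R\sqrt\lambda)$. Since $P$ is positive semidefinite, the same bound holds for $\sum_{j<\ell}P^j\mathcal E1=(I-P^\ell)h$.

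Now use \eqref{eq:duhamel} over epoch $k$, writing $\mathcal E\rho_j=\mathcal E1+\mathcal E(\rho_j-1)$. The preceding proofs give $\|\rho_j-1\|_{L^2}=O(1/R_k)$ and $\sup\bar\epsilon\to0$, so the second terms contribute $o(1/R_k)$. Thus
\[
D_{k+1}\le e^{-4}D_k+\frac{3A}{R_k\sqrt\lambda}+o(1/R_k),
\]
and $\limsup R_kD_k\le7A/\sqrt\lambda$. The budget has a negligible effect, as before. The claim follows from $T<6\ell R_K$, $\ell\le5/\lambda$ and $\lambda\ge c_0mr^2/(2d)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The signed measure $(\ip ex-\E_\pi\ip eX)\,\pi(dx)$ is nonzero, and $\nabla\varphi$ is a homeomorphism. So some $1$-Lipschitz $h:\R^d\to[0,1]$ has $\operatorname{Cov}_\pi(h(\nabla\varphi(X)),\ip eX)\ne0$. This covariance is minus the derivative of $\theta\mapsto\int h\,d\pi_\theta^*$ at $0$. Hence there is $c_h>0$ with
\[
\Big|\int h\,d(\pi_\theta^*-\pi_0^*)\Big|\ge c_h\theta\qquad\text{for all small }\theta>0.
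\]

Set $\theta_T=\frac12\varsigma^q(c_h/(2T))^{q-1}$ and $\beta=c_h\theta_T/(2T)$. For $f_0$ use the exact oracle. For $f_{\theta_T}$ use $G=\nabla f+(\theta_T/\beta)Ie$, with a fresh $I\sim\mathrm{Bernoulli}(\beta)$ at each call. This oracle is unbiased, and $\E\|\xi\|^q\le2\theta_T^q\beta^{1-q}=\varsigma^q$.

Run the algorithm on both oracles with the same internal randomness. The runs agree unless $I=1$ at one of the calls made by the first run. That event has probability at most $\beta T=c_h\theta_T/2$. The integrals of $h$ against the two dual output laws thus differ by at most $c_h\theta_T/2$. Those against the two dual targets differ by at least $c_h\theta_T$. So in one of the two cases the $W_1$ error is at least $c_h\theta_T/4$. \qed

\end{document}
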